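# A Polylog Average Time Parallel Mincost Flow Algorithm for Randomly Perturbed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic parallel algorithm that solves the mincost flow problem exactly. With a linear number of processors and unit-cost real arithmetic, its average time is polylogarithmic on the following networks. Take any feasible network of degree at most $d$, with capacities in $[1,\operatorname{polylog}n]$ and independent costs in $[-1,1]$ of density at most $\operatorname{polylog}n$. Add a randomly oriented expander with uniform costs from a polylogarithmic range; $d/\operatorname{polylog}n$ random edges per vertex suffice. Perturb the supplies by Gaussian noise of deviation between $\sqrt d\operatorname{polylog}n$ and $d/\operatorname{polylog}n$, which requires $d\ge\operatorname{polylog}n$. The initial network may be empty, so random digraphs with such supplies are included. The proof shows that the optimal basis is conditionally a weighted uniform spanning tree, and uses the volume growth of that tree to bound the error of cost scaling.

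## 1 Introduction

Sibeyn [1] asked whether a $\mathcal P$-complete flow problem can be solved in polylog time on the average. For maxflow on random digraphs he obtained pseudo-polylog time with $n^2$ processors. We obtain polylog time with a linear number of processors for mincost flow, on networks of which a large part may be chosen by an adversary.

This section states the problem and the results. Section 2 develops the algorithm and its analysis from the top down. Section 3 applies the main theorem to two random models. The estimates on spanning trees are proved in the appendix.

Our machine is a CREW PRAM with unit-cost exact arithmetic on reals. Throughout, $n$ is sufficiently large.

### 1.1 The mincost flow problem

A network has vertices $V=\{1,\dots,n\}$, $m$ edges, and supplies $b_v$ with sum zero. An edge $e$ has a reference direction, a cost $c_e$ and bounds $l_e\le u_e$. An ordinary directed edge has $l_e=0$ and capacity $u_e$.

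A *preflow* is any $f$ with $l\le f\le u$. The *excess* $ex_v$ is $b_v$ minus the net outflow of $v$, and a negative excess is a *deficit*. A *flow* is a preflow with all excesses zero. We want a flow minimizing $\sum c_ef_e$.

Every edge gives two opposite arcs with opposite costs. The *residual capacity* of an arc is the amount by which $f$ can be increased along it. The arc is *saturated* if this is zero. Given potentials $\pi$, its *reduced cost* is
$$\rho(i,j)=c(i,j)-\pi_i+\pi_j .$$
The pair $(f,\pi)$ is *$\alpha$-optimal* if every arc with $\rho<-\alpha$ is saturated. A flow is optimal iff it is $0$-optimal for some $\pi$.

The problem contains maxflow and is therefore $\mathcal P$-hard [2]. For polynomially bounded integers polylog time is possible, but the known algorithms use a large polynomial number of processors [3, 4].

### 1.2 Approach and results

The algorithm of [1] exploits slack: the minimum cut lies at a terminal, and the remaining edges have room to spare. With costs this slack disappears. All edges outside one spanning tree must be at a bound, and in our networks this tree has diameter at least $\sqrt n/\operatorname{polylog}n$. We rely on two other observations.

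- Given the optimal potentials and a noisy copy of the optimal flow, the optimal tree is a weighted uniform spanning tree (Lemma 3).
- A ball of radius $r$ in this tree has about $r^2$ vertices (Lemma 4). When one vertex in $r^2$ still has an undecided edge, the undecided edges are therefore joined by paths of length about $r$. These paths have residual capacity about $1/r$, so they are all comparable.

This suggests repeating the following steps.

1. Fix the edges whose reduced cost is large compared with the current error in the potentials.
2. Remove pendant trees and replace paths by single edges.
3. Balance the small network by local operations, to an accuracy that is better by a polylog factor.
4. Extend its potentials to all vertices.

The main task is to prove that this halves the error at *every* vertex.

Put $\ell=\lceil\log^2n\rceil$ and $\mu(S)=\min\{|S|,n-|S|\}$.

**Definition 1** An event happens *almost always* (aa) if it fails with probability $e^{-\Omega(\ell)}$.

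The implied constants are absolute, so polynomially many such events hold together aa.

**Definition 2** Let $\kappa\ge16$ be an integer, $d\le n$, $K=\kappa\ell$ and $R=K^5$. A random network is *acceptable*, for a constant $c$, if it consists of the following three parts. All random choices are independent. Each of the first two parts has degrees at most $d$ and at most two edges between any two vertices.

1. The *base* is any digraph, possibly empty, with any capacities in $[1,\kappa]$. The cost of each edge has its own density on $[-1,1]$, bounded by $\kappa$.
2. The *added edges* have costs uniform on $[0,R]$ and capacities from a distribution $X$ with $0\le X\le\kappa$ and $\Pr(X\ge1)\ge1/\kappa$. They include a graph $G_0$ with at least $d\mu(S)/\kappa$ edges across every cut $S$. The edges of $G_0$ are oriented by fair coins, the others arbitrarily.
3. The *supplies* are $b=\bar b+\sigma g$. Here $g$ is a standard Gaussian vector in the hyperplane $\sum g_v=0$, and
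$$\sqrt d\,K^c\le\sigma\le d/K^c .$$
The vector $\bar b$ is arbitrary, except that the base must have a preflow $\bar f$ whose excesses with respect to $\bar b$ are at most $d/K^c$ in absolute value.

**Theorem 1** *There are an absolute constant $c$ and a deterministic algorithm with $n+m$ processors which, given $\kappa$, solves every mincost flow instance exactly. On an acceptable network it takes time $(\kappa\log n)^{O(1)}$, both aa and on the average.*

For polylogarithmic $\kappa$ this is polylog time and nearly linear work. Section 3 derives the same bound for random digraphs, and for a given network to which random edges and noise are added. The table compares it with earlier results, omitting logarithmic factors.

| algorithm | work | time | type |
|---|---|---|---|
| Sibeyn [1] | $n^2$ | $1$, pseudo-polylog | average, maxflow |
| Orlin & Stein [4] | $m^{\omega+4}$ | $1$ | worst case, small integers |
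| Lee & Sidford [5] | $m\sqrt n$ | $\sqrt n$ | worst case, small integers |
| van den Brand et al. [6] | $m+n^{1.5}$ | $\sqrt n$ | worst case, small integers |
| sequential [7, 8] | $m^{1+o(1)}$, $m$ | same as work | worst case, small integers |
| Theorem 1 | $m$ | $1$ | average, Definition 2 |

Here $\omega$ is the matrix multiplication exponent. Earlier probabilistic analyses include sequential algorithms for maxflow and feasible transportation [9], and smoothed polynomial bounds for mincost flow under costs of bounded density [10]. Perturbation by Gaussian noise comes from [11], and perturbation by random edges from [12].

Cost scaling and arc fixing are classical [13, 14]. Our balancing step is gradient descent in the maximum norm, in the spirit of [15]. Growing level sets in an expander is a standard device. Quadratic volume growth is known for high-dimensional spanning forests [16], and the order of the diameter is known for finite expanders [17]. We prove the finite version that we need, using killed walks as in [18].

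### 1.3 Networks and properties

From now on the network is acceptable. Its underlying multigraph $G$ has degrees at most $2d$ and multiplicities at most $4$. We give each edge of $G_0$ a fixed reference direction. Its cost is then uniform on $[-R,R]$, and its bounds are $[0,X]$ or $[-X,0]$ according to the sign of the cost.

With probability one no cycle has cost zero, and no basic solution puts a tree edge at a bound. A feasible instance then has a unique optimal flow $f^*$, and potentials $\pi^*$ that are unique up to a constant. The edges strictly between their bounds form a spanning tree $T$. These are exactly the edges with $\rho^*=0$. Let $N_y$ be the set of non-tree edges with $|\rho^*|\le y$.

For a function $\delta$ on $V$ write $\operatorname{osc}\delta=\max\delta-\min\delta$ and $S_\theta=\{v:\delta_v>\theta\}$. The *drop* of an arc $(i,j)$ is $\delta_i-\delta_j$. The drop of an edge is the absolute value of this.

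**Lemma 1** *Let $\min\delta\le\theta_1<\theta_2\le\max\delta$. Suppose that for each $\theta\in[\theta_1,\theta_2)$ there is an $h$, from a fixed finite subset of $(0,W]$, such that at least $\mu(S_\theta)h/W$ disjoint edges of drop at most $h$ cross the cut $S_\theta$. Then $\theta_2-\theta_1\le W\ell$.*

**Proof:** Suppose not, and start at $\theta=\theta_2-W$. While $|S_\theta|\le n/2$, lowering $\theta$ by $h$ multiplies $|S_\theta|$ by at least $1+h/W\ge2^{h/W}$. So more than half of the vertices have $\delta>\theta_2-W(\log_2n+2)$. Working upwards from $\theta_1$, at least half have $\delta\le\theta_1+W(\log_2n+2)$. Some vertex has both properties, a contradiction. ∎

We use repeatedly that $N$ edges of maximal degree $D$ contain $N/(2D)$ disjoint ones.

**Lemma 2** *Aa the instance is feasible and $\operatorname{osc}\pi^*\le R/2$.*

**Proof:** Call an edge of $G_0$ *cheap* if it has capacity at least $1$ and cost at most $K^3$ in its actual direction. This has probability $p_0\ge1/(\kappa K^2)$. Put $\Lambda_0=p_0d/(4\kappa)$. By (B1) of the appendix and a union bound, aa at least $\Lambda_0\mu(S)$ cheap edges leave every set $S$, and each vertex has at most $24\kappa\Lambda_0$ cheap edges.

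Extend $\bar f$ by zero. Aa its excesses with respect to $b$ are at most $2\ell d/K^c\le\Lambda_0/4$ in absolute value. By the cut condition the cheap edges can remove them, so the instance is feasible.

Take $\delta=\pi^*$, a nontrivial $S=S_\theta$, and $\mu=\mu(S)$. The net outflow of $f^*-\bar f$ from $S$ is at most $\Lambda_0\mu/4$. Added edges entering $S$ are empty. Base edges of drop more than $1$ carry as much as possible out of $S$. Cheap edges leaving $S$ with drop more than $K^3$ carry at least $1$. So one of the following holds.

- At least $\Lambda_0\mu/2$ cheap edges cross with drop at most $K^3$. Of these, $\mu/(96\kappa)$ are disjoint.
- At least $\Lambda_0\mu/(4\kappa)$ base edges cross with drop at most $1$. Of these, $\mu/(32\kappa^3K^2)$ are disjoint.

Apply Lemma 1 with $W=R/(2\ell)$ and $h\in\{1,K^3\}$. ∎

A *weighted uniform spanning tree* has probability proportional to the product of its edge weights. Put $Q=8\kappa^2R$.

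**Lemma 3** *There is a random variable $Z$ such that aa, conditionally on $Z$, the instance is feasible and the following hold.*

1. *$T$ is a weighted uniform spanning tree of $G$. All weights are at most $Q$, and those on $G_0$ are at least $1/Q$.*
2. *Given $T$, the data (cost, bounds and $f^*_e$) of different edges are independent.*
3. *Each arc of a tree edge has residual capacity at most $y$ with probability at most $Qy$. For $y\le1$ this probability is at least $y/Q$.*
4. *A non-tree edge lies in $N_y$ with probability at most $Qy$. For $y\le1$, each arc of a non-tree edge of $G_0$ has residual capacity at least $1$ and $\rho^*\in(0,y]$ with probability at least $y/Q$.*

Residual capacities here refer to $f^*$. The proof is in section 2.5. In Lemma 4 and in sections 2.3 and 2.4 we condition on such a value of $Z$. Let $T(v,r)$ be the set of vertices within distance $r$ of $v$ in $T$.

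**Lemma 4** *There is a fixed power $L\ge(KQ)^2$ of $K$ such that aa, for all vertices $u,v$ and integers $r\ge1$:*

1. *$|T(v,r)|\le Lr^2$;*
2. *at most $L(1+dr^2/n)$ edges of $G$ join $u$ to $T(v,r)$;*
3. *$|T(v,r)|\ge r^2/L$ if $r\le\sqrt n$.*

The proof is in appendix B. The exponent of $L$ does not depend on $c$, and we choose $c$ so large that $d\ge L^6$. Factors such as $\kappa Q\ell$ times an absolute constant are bounded by $L$ without comment.

Put $\nu=2^{-\ell}$. By Lemma 3, aa
$$N_{3\nu}=\emptyset,\qquad\text{and every tree arc has residual capacity more than }\nu. \tag{1}$$

## 2 The mincost flow algorithm

The algorithm is given in figure 1. A pass through the loop is a *stage*. In the stage with parameter $\varepsilon$ we put $\alpha=\varepsilon/L^{100}$.

```
Proc MinCostFlow;
  π := 0; ε := R;
  while ε > ν do      { osc(π − π*) ≤ ε }
    Reduce(π, ε);     { gives the undecided edges H and their kernel }
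    Balance(π, ε);    { gives an α-optimal pair on the kernel }
    Extend(π);
    ε := ε/2 od;
  Reduce(π, ε);       { now H = T }
  compute the flow and the potentials of the basis H;
  if they are not feasible and 0-optimal, or a step failed or ran out of time,
  then call a strongly polynomial sequential algorithm [19] fi.
```
*Figure 1: The mincost flow algorithm.*

Reduce lets $H$ consist of the edges with $|\rho|\le2\varepsilon$. It fixes every other edge at the bound indicated by the sign of $\rho$. If $\operatorname{osc}(\pi-\pi^*)\le\varepsilon$, the fixed values agree with $f^*$ and
$$T\cup N_\varepsilon\subseteq H\subseteq T\cup N_{3\varepsilon}. \tag{2}$$
It then compresses $H$ to an equivalent network, the *kernel* (section 2.1).

A *state* consists of any $H$ satisfying (2) and any $\alpha$-optimal pair on its kernel. Extend turns this into a pair $(f,\pi')$ on the whole network. We write
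$$\delta=\pi'-\pi^*,\qquad \Delta=f-f^* .$$
Excesses occur only at kernel vertices.

**Lemma 5** *On a feasible kernel, Balance takes time $K^{O(1)}$ and returns an $\alpha$-optimal pair with $|\pi'_v-\pi_v|\le\varepsilon$. Call $v$ capped if $ex_v>0$ and $\pi'_v=\pi_v+\varepsilon$, or if $ex_v<0$ and $\pi'_v=\pi_v-\varepsilon$. Then $\sum|ex_v|\le\nu$, where the sum runs over the vertices that are not capped.*

**Lemma 6** *Aa the following holds for every stage and every state. Let $\min\delta\le\theta_1<\theta_2\le\max\delta$. If the deficits in $\{\delta>\theta_1\}$ sum to at most $\nu$, and the positive excesses in $\{\delta<\theta_2\}$ sum to at most $\nu$, then $\theta_2-\theta_1\le\varepsilon/4$.*

These lemmas are proved in sections 2.2 and 2.4.

**Proof of Theorem 1:** The invariant holds initially by Lemma 2. In a stage, normalize $\pi^*$ so that $0\le\pi-\pi^*\le\varepsilon$. After Balance, a capped excess has $\delta\ge\varepsilon$ and a capped deficit has $\delta\le0$. If both occurred, Lemma 6 with $\theta_1=0$ and $\theta_2=\varepsilon$ would give a contradiction.

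So one kind is absent. Total excess equals total deficit, so both are at most $\nu$. Lemma 6 with the extreme values of $\delta$ now gives $\operatorname{osc}\delta\le\varepsilon/4$, and the invariant is restored.

After $O(\ell)$ stages we have $H=T$, by (1) and (2). The final test makes the answer correct on every input. The sequential algorithm is called with probability $e^{-\Omega(\ell)}$, so it adds $o(1)$ to the average time. ∎

### 2.1 Reduce and Extend

Repeatedly delete from $H$ the vertices of degree one, except vertex $1$. The flow on the deleted *pendant* edges is forced by the supplies. What remains is the *core*. The kernel vertices are vertex $1$ and the core vertices of degree at least three. They cut the core into *kernel paths*, which may be closed.

Conservation at the inner vertices of a kernel path leaves one free variable. So the path becomes one kernel edge. Its interval is the intersection of the shifted intervals of its edges, and its cost is the signed sum of their costs. The supplies at its ends are adjusted accordingly.

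Extend gives pendant edges reduced cost zero. Direct a kernel path and let $\rho$ be its reduced cost. If $\rho>0$, Extend puts all of $\rho$ on an edge that determines the lower end of the interval. If $\rho<0$, it uses an edge that determines the upper end. Ties are broken by index, and all other edges get zero.

Spanning trees, Euler tours and list ranking implement both procedures in polylog time [20].

**Lemma 7** *In every state:*

1. *$\Delta$ vanishes outside the core and is constant along each kernel path. The pair $(f,\pi')$ is $\alpha$-optimal on $H$.*
2. *$\delta$ is constant on pendant trees and monotone along each kernel path. At most two edges of a kernel path have nonzero drop.*
3. *An arc of $H$ or of the kernel with drop more than $\alpha+\rho^*$ is saturated in $f$. An arc with drop more than $\alpha$ has $\Delta\ge0$. An arc with positive drop and $\Delta<0$ has $|\rho^*|\le\alpha$.*

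**Proof:** Part 1 follows from the construction.

For part 2, note that a kernel path contains at most one non-tree edge, because $T$ is connected and spanning. If it contains one, that edge is at a bound in $f^*$ and all others are strictly inside. Hence Extend reproduces $\pi^*$ from its values on the kernel.

The reduced cost that Extend gives to an edge is one of $0$, $\min\{\rho,0\}$, $\max\{\rho,0\}$ and $\rho$. Each is nondecreasing in $\rho$. The drop of an arc equals $\rho^*-\rho'$, so all drops along the path have the same sign. Only the two chosen edges can have nonzero drop.

The first claim of part 3 is $\alpha$-optimality. If an arc has $\Delta<0$, then it is not saturated in $f$ and its reverse is not saturated in $f^*$. This gives $\text{drop}-\alpha\le\rho^*\le0$, and the other two claims follow. ∎

### 2.2 Balance

Balance first saturates all kernel arcs of negative reduced cost. It then changes the potentials by $y\in[-\varepsilon,\varepsilon]^V$. Let $B$ be the sum of $|ex_v|$ over the uncapped vertices. Initially $B\le2\kappa m$.

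Each *phase* halves $B$ and loses $\eta=\alpha/(2\ell)$ in optimality. We stop when $B\le\nu$, which takes at most $2\ell$ phases. Put
$$k=4\ell,\qquad \psi(s)=\min\{1,\max\{0,s\}\}^k,\qquad \xi=\frac{\eta}{1024k^2\varepsilon}.$$

Phase $j=0,1,\dots$ starts with a $j\eta$-optimal pair $(f^0,y^0)$ and $B=B_0>\nu$. Let $r_a$ be the residual capacity of arc $a$ in $f^0$. It proceeds as follows.

1. For the current $y$, put $s_a=(-\rho_a-j\eta)/\eta$. Form a preflow by sending $r_a\psi(s_a)$ along every arc, starting from $f^0$. { Of two opposite arcs at most one is used. The result is $(j+1)\eta$-optimal, and equals $f^0$ when $y=y^0$. }
2. If $B\le B_0/2$, end the phase. Otherwise every uncapped vertex adds $\xi\eta\cdot\operatorname{sign}(ex_v)$ to $y_v$, and we return to step 1. { $y$ stays in range, since $\varepsilon$ is a multiple of $\xi\eta$. }

**Proof of Lemma 5:** Let $\Psi(s)=\int_0^s\psi$ and
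$$F(y)=\eta\sum_a r_a\Psi(s_a)-\sum_v ex^0_v\,(y_v-y^0_v).$$
Then $F(y^0)=0$ and $\partial F/\partial y_v=-ex_v$. The second sum is at most $2\varepsilon B_0$, since the vertices capped at the start contribute at most zero. Thus $F\ge-2\varepsilon B_0$, and $F\le0$ implies $\sum r_a\Psi(s_a)\le2\varepsilon B_0/\eta$.

A step changes each $s_a$ by at most $2\xi$. For $|s'-s|\le2\xi$ we have
$$|\psi(s')-\psi(s)|\le32k^2\xi\,\Psi(s)+(3/4)^k .$$
Indeed, for $s<1/2$ both values are at most $(3/4)^k$. For $s\ge1/2$ the difference is at most $8k\xi\psi(s)$, and $\psi(s)\le4k\Psi(s)$.

So while $F\le0$, a step decreases $F$ by at least
$$\xi\eta\left(B-128k^2\xi\frac{\varepsilon}{\eta}B_0-2\kappa m(3/4)^k\right)\ \ge\ \xi\eta\left(\frac{B_0}2-\frac{B_0}8-\frac\nu8\right)\ \ge\ \frac{\xi\eta B_0}4 .$$
A phase therefore has at most $8\varepsilon/(\xi\eta)=K^{O(1)}$ steps. Each takes $O(\log n)$ time. ∎

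### 2.3 Pieces of the tree

Fix a stage and put
$$h=\varepsilon/L^7,\qquad r=\lceil L^2/\sqrt{hd}\,\rceil .$$
A *link* is an arc of a non-tree edge of $G_0$ with $\rho^*\in(0,h]$ and residual capacity at least $1$ in $f^*$. Links belong to $H$. By Lemma 7, a link of drop more than $h+\alpha$ has $\Delta\ge1$.

The stage is *early* if $hd>L^4$. Otherwise
$$L^4\le hdr^2\le4L^4,\qquad\varepsilon dr^2\le4L^{11}, \tag{3}$$
and the stage is *late* if $n<L^6r^2$, and *middle* if not. The rest of this section concerns a middle stage. Put
$$P=L^{14},\qquad J=L^{15},\qquad\zeta=\frac1{rL^{30}},\qquad t=\frac{L^9}r .$$

Choose a maximal set of centres at pairwise tree distance more than $2r$. Assign each vertex to its nearest centre, breaking ties by index. This partitions $T$ into subtrees, the *pieces*. The piece with centre $v$ lies between $T(v,r)$ and $T(v,2r)$, so it has between $r^2/L$ and $4Lr^2$ vertices. Two pieces are *adjacent* if an edge of $T\cup N_{3\varepsilon}$ joins them.

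The *marks* are vertex $1$ and the ends of the edges of $N_{3\varepsilon}$. Let $T^\circ$ be the smallest subtree of $T$ containing all marks. For every $H$ satisfying (2), the core lies in $T^\circ\cup N_{3\varepsilon}$. Every kernel vertex is a mark or has degree at least three in $T^\circ$.

A piece is *bad* if it contains an edge of $T^\circ$ with residual capacity at most $\zeta$ in $f^*$, in either direction. Otherwise it is *good*. A *cluster* is a maximal connected set of bad pieces.

**Lemma 8** *In a middle stage, aa the following hold in every state.*

1. *For every $v$, at most $P$ kernel paths have an edge touching $T(v,2r)$. Each piece is adjacent to at most $P$ pieces.*
2. *Every cluster has fewer than $\ell$ pieces.*
3. *Let $\mathcal S$ contain at most three quarters of the good pieces, and no bad ones. Then there are at least $|\mathcal S|/L^5$ links from $\mathcal S$ to the other good pieces, no two of which share a piece. The same holds for links entering $\mathcal S$.*
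4. *A simple directed path in the kernel with $\Delta>t$ on every arc has at most $J$ arcs.*

**Proof:** We expose first $T$, then the non-tree edges, and finally the tree edges. We use Lemmas 3 and 4 and the bounds (B1).

*Part 1.* By (3), the expected number of edges of $N_{3\varepsilon}$ touching $T(v,4r)$ is at most $16Lr^2\cdot2d\cdot3Q\varepsilon\le L^{13}/2$. So aa there are at most $L^{13}$.

Consider the tree paths from $v$ to the marks, cut off at distance $3r$. At most $2L^{13}+1$ of them come from marks in $T(v,4r)$. Each of the others continues to a vertex at distance $4r$. For different cut-off paths, the balls of radius $r$ around these vertices are disjoint subsets of $T(v,5r)$. So there are at most $25L^2$ others.

The edges of $T^\circ$ touching $T(v,2r)$ thus form a subtree of a union of at most $3L^{13}$ paths from $v$. Its leaves, branch vertices and marks cut this subtree into at most $10L^{13}$ segments. The core edges of a segment lie on a single kernel path. Adding the non-tree edges gives the first claim.

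A piece adjacent through a tree edge to the piece of $v$ has its inner ball inside $T(v,6r)$. There are at most $36L^2$ such pieces, which gives the second claim.

*Part 2.* A segment has at most $6r$ edges. So the pieces are bad independently, each with probability at most $6rP\cdot2Q\zeta\le1/(LP)$. There are at most $n(eP)^\ell$ connected sets of $\ell$ pieces, and aa none of them is entirely bad.

*Part 3.* Put $\Lambda=hdr^2/L^2\ge L^2$. Consider a cut of the set of all pieces whose smaller side has $j$ pieces. It is crossed by at least $jdr^2/(\kappa L)$ edges of $G_0$, of which at most $9jLr^2$ are tree edges. So the expected number of links across it, in either given direction, is at least $4\Lambda j$. Aa every cut has at least $2\Lambda j$.

Aa each piece meets at most $\Lambda L^4$ links. By Lemma 4(2), the expected number of links between two given pieces is at most
$$Qh\cdot4Lr^2\cdot L(1+4dr^2/n)=4QL^4\Lambda\,(1/d+4r^2/n)\le\Lambda/(2L).$$
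So aa there are at most $\Lambda/L$.

Now expose the tree edges. The number of links between a given piece and other pieces that are bad is a sum of independent terms. Each term is at most $\Lambda/L$, and the mean is at most $\Lambda L^4/(LP)$. Aa the sum is at most $\Lambda$.

Apply the cut bound to the smaller of $\mathcal S$ and the set of the other good pieces, and discard the links to bad pieces. At least $\Lambda|\mathcal S|/3$ links remain in each direction. The degree bound gives $|\mathcal S|/(6L^4)$ disjoint ones.

*Part 4.* If $r<L^8$ then $t>\kappa$, and no arc has $\Delta>t$. Otherwise let $j=\lceil Q\ell r/L^8\rceil\le r/L^7$. Aa every directed tree path of $j$ edges has an arc of residual capacity at most $L^8/r\le t$ in $f^*$. So the tree stretches of our path, viewed in $H$, are shorter than $j$.

Count the sequences of $\ell$ distinct directed edges of $N_{3\varepsilon}$ in which each edge starts within tree distance $j$ of the end of the previous one. By (3) their expected number is at most
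$$2m\,(Lj^2\cdot2d\cdot3Q\varepsilon)^{\ell-1}\le2m\,e^{1-\ell}.$$
So aa our path has at most $\ell$ tree stretches. By part 1 it consists of at most $\ell P\le J$ kernel paths. ∎

### 2.4 The error after Balance

We now prove Lemma 6. We show that $\theta_2-\theta_1\le hL^6$, which is at most $\varepsilon/4$. The net outflow of $\Delta$ from a set is minus its excess. Hence
$$\text{the net outflow of $\Delta$ from any subset of }S_{\theta_1}\text{ is at most }\nu. \tag{4}$$

**Early stages.** Put $\Lambda=hd/L>L^3$. Tree degrees are at most $L$, so by Lemma 3 and (B1) the following hold aa:

- at least $\Lambda\mu(S)$ links leave every set $S$;
- each vertex meets at most $hdL$ links;
- each vertex meets at most $L(2+\alpha d)$ edges of $T\cup N_\alpha$.

Let $\theta\in[\theta_1,\theta_2)$ and $\mu=\mu(S_\theta)$. By Lemma 7(3), $\Delta$ enters $S_\theta$ only along edges of $T\cup N_\alpha$. Its inflow is thus at most $\kappa L(2+\alpha d)\mu\le\Lambda\mu/4$.

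By (4), at most $\Lambda\mu/2$ of the links leaving $S_\theta$ have drop more than $2h$. The remaining links include $\mu/(4L^2)$ disjoint ones. Lemma 1 with $W=8hL^2$ completes this case.

For the other stages we first show that a small region cannot rise far above its surroundings.

**Lemma 9** *Let $\theta\ge\theta_1$ and $U\subseteq V$. Suppose that $\delta\le\theta$ at all $H$-neighbours of $U$ outside $U$, and that at most $L^{19}$ edges of $H$ touching $U$ have nonzero drop. Then $\delta\le\theta+h$ on $U$.*

**Proof:** Suppose not. Since $L^{19}\alpha<h$, there is a level $\theta'\in[\theta,\theta+h)$ that is crossed by no edge of $H$ touching $U$ with drop at most $\alpha$. The set $S=U\cap S_{\theta'}$ is neither empty nor all of $V$.

Every arc of $H$ leaving $S$ has drop more than $\alpha$, so it has $\Delta\ge0$. At least one is a tree arc. That arc is saturated, so by (1) it has $\Delta>\nu$. This contradicts (4). ∎

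**Late stages.** By (3), aa $|N_{3\varepsilon}|\le L^{18}$. The kernel then has at most $3L^{18}$ edges. Lemma 9 with $U=V$ and $\theta=\theta_1$ gives $\theta_2-\theta_1\le h$.

**Middle stages.** Let $a(\theta)$ be the number of good pieces that meet $S_\theta$. By Lemma 8(1,2), Lemma 9 applies to every cluster. So for $\theta\ge\theta_1$,
$$\text{a cluster meeting }S_{\theta+h}\text{ is adjacent to a good piece meeting }S_\theta. \tag{5}$$

A *descent at $\theta$* is a directed path from a vertex with $\delta>\theta$ to a vertex with $\delta\le\theta-4h$. It must consist of tree edges inside one good piece, possibly followed by one link.

**Lemma 10** *If $\theta-6h\ge\theta_1$, then at most $a(\theta-6h)/(10L^5)$ good pieces are the start of a descent at $\theta$.*

**Proof:** Suppose that $D\ge1$ pieces are, and choose one descent from each. These descents are edge-disjoint.

For a level $x\in[\theta-4h,\theta)$, let $S'_x$ consist of the kernel vertices in $S_x$ and all kernel vertices that can reach them along arcs with $\Delta>t$. Along an arc with $\Delta>0$ the value of $\delta$ rises by at most $\alpha$. So Lemma 8(4) gives $\delta>x-J\alpha$ on $S'_x$. In particular the net outflow of $\Delta$ from $S'_x$ is at most $\nu$. We integrate this inequality over $x$.

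*Inflow.* A kernel arc that carries $\Delta>0$ into $S'_x$ carries at most $t$. Its head has $x-J\alpha<\delta\le x+\alpha$. So a given arc contributes for a set of levels of length at most $(J+1)\alpha$, and only if its head lies in $S_{\theta-5h}$.

By (5) and Lemma 8(1,2), at most $(1+\ell P)\,a(\theta-6h)$ pieces meet $S_{\theta-5h}$. Each of them touches at most $P$ kernel paths. The integrated inflow is therefore at most
$$t\,(J+1)\,\alpha\,P(1+\ell P)\,a(\theta-6h).$$

*Outflow.* A descent crosses every level $x$ downwards, and it has at most $2P+1$ arcs of nonzero drop. For each such arc discard the levels less than $(J+1)\alpha$ above its lower end. For the link discard the next $h$ as well. At least $2h$ of the range $4h$ remains.

At a remaining level $x$, the descent has an arc going from above $x$ to at most $x-(J+1)\alpha$. By Lemma 7(3) this arc is saturated. It is a link or a core edge inside a good piece, so it has $\Delta\ge\zeta$.

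Since $\delta$ is monotone on kernel paths, the kernel arc containing it leaves $S'_x$. For the same reason, different descents give different kernel arcs at a given level. So the integrated outflow is at least $2h\zeta D$.

We have $\nu\le\zeta/4$, so the integrated term $4h\nu$ is at most $h\zeta D$. Therefore
$$D\le\frac t\zeta\,(J+1)\,P(1+\ell P)\,\frac\alpha h\,a(\theta-6h)\le4\ell L^{-11}a(\theta-6h).\qquad∎$$

Suppose now that $\theta_2-\theta_1>hL^6$, and let $N$ be the number of good pieces. We claim that
$$a(\theta-6h)\ge\bigl(1+\tfrac12L^{-5}\bigr)a(\theta)\qquad\text{if }\theta-6h\ge\theta_1\text{ and }1\le a(\theta)\le\tfrac34N. \tag{6}$$
Take the $a(\theta)/L^5$ disjoint links given by Lemma 8(3). If (6) failed, at least half of them would end in pieces that miss $S_{\theta-6h}$. Each of these completes a descent, contradicting Lemma 10.

By (5) we have $a(\theta_2-2h)\ge1$. After at most $3L^5\log n$ applications of (6), we find that more than $3N/4$ good pieces have a vertex with $\delta>\theta_2-hL^6/4$.

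The hypotheses and Lemmas 7 and 8 are invariant under reversing all arcs, negating $\delta$ and exchanging excess with deficit. So more than $3N/4$ good pieces have a vertex with $\delta<\theta_1+hL^6/4$.

More than $N/2$ good pieces then contain both kinds of vertex, and hence a descent at $(\theta_1+\theta_2)/2$. This contradicts Lemma 10 and proves Lemma 6. ∎

### 2.5 Dependency

The algorithm chooses $H$ adaptively. This does no harm, because the events above concern only the optimum and the $O(\ell)$ fixed values of $\varepsilon$, and they cover all states at once. What remains is the dependency between the optimum and the data. We remove it by a change of variables of Kac–Rice type.

**Proof of Lemma 3:** Let $\mathbf A$ be the incidence matrix, so that flows satisfy $\mathbf Af=b$. Put $s=10K$. Since $\|\mathbf A\mathbf A^{\mathsf T}\|\le4d\le\sigma^2/s^2$, we can write
$$\sigma g=\mathbf A\chi+g' .$$
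Here the $\chi_e$ are independent $N(0,s^2)$ variables, with density $\varphi$, and $g'$ is an independent Gaussian vector. Fix $g'$. On feasible instances normalize $\pi^*_1=0$ and put
$$z=f^*-\chi,\qquad Z=(g',\pi^*,z).$$
The vector $z$ lies in the fixed affine space $\mathcal A=\{z:\mathbf Az=\bar b+g'\}$. For $e=(i,j)$ write $\tau_e=\pi^*_i-\pi^*_j$.

On the event that a given tree $T$ is optimal, make three substitutions in turn.

1. Replace the costs on $T$ by $\pi^*$, using $c_e=\tau_e$.
2. For $e\notin T$, we have $f^*_e=l_e$ if $c_e>\tau_e$, and $f^*_e=u_e$ otherwise. Replace $\chi_e$ by $z_e$. These coordinates determine $z\in\mathcal A$.
3. For $e\in T$, replace $\chi_e$ by $f^*_e=z_e+\chi_e$.

Each substitution has Jacobian $\pm1$. In the new variables, optimality of $T$ says exactly that $l_e<f_e^*<u_e$ on $T$. By total unimodularity, the Lebesgue measure $dz$ on $\mathcal A$ given by the non-tree coordinates is the same for every $T$.

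Let $p_e$ be the density of $c_e$. The joint law of $T$, $\pi^*$, $z$ and the remaining variables is thus
$$d\pi^*\,dz\prod_{e\in T}A_e\prod_{e\notin T}A'_e ,$$
where
$$A_e=p_e(\tau_e)\,\Pr(dl_e,du_e\mid c_e=\tau_e)\;\varphi(f^*_e-z_e)\,\mathbf 1[l_e<f^*_e<u_e]\,df^*_e,$$
$$A'_e=\Pr(dc_e,dl_e,du_e)\;\varphi(f^*_e-z_e).$$
Given $Z$, the tree is therefore weighted uniform, with weights $w_e$ equal to the ratio of the total masses of $A_e$ and $A'_e$. Given also $T$, the edges are independent, with laws proportional to $A_e$ or $A'_e$.

By Lemma 2, aa $|\tau_e|\le R/2$ and $|z_e|\le2s\ell$ for all $e$. This event is determined by $Z$. On it, $\varphi(x-z_e)/\varphi(z_e)\in[1/2,2]$ whenever $|x|\le\kappa$.

The width $u_e-l_e$ is independent of $c_e$, is at most $\kappa$, and is at least $1$ with probability at least $1/\kappa$. Hence
$$p_e(\tau_e)/(4\kappa)\le w_e\le4\kappa\,p_e(\tau_e).$$
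We have $p_e\le\kappa$ for all edges, and $p_e(\tau_e)=1/(2R)$ on $G_0$. This gives part 1.

Dropping the factor $\varphi$ changes the normalized laws by a factor of at most $4$. So on a tree arc the probability of residual capacity at most $y$ is at most $4\kappa y$, and at least $y/(4\kappa^2)$ for $y\le1$. For a non-tree edge the two probabilities in part 4 are at most $8\kappa y$ and at least $y/(8\kappa R)$ respectively. ∎

## 3 Extensions

Definition 2 allows any expander $G_0$. We now let it be random.

### 3.1 Perturbing a given network

**Corollary 1** *Take any feasible network with degrees at most $d\le n$, no parallel edges, capacities in $[1,\kappa]$ and costs of absolute value at most $1-1/\kappa$. Perturb it independently as follows.*

- *Add uniform noise from $[-1/\kappa,1/\kappa]$ to each cost.*
- *Add each ordered pair as a new edge with probability $4d/(\kappa n)$, with capacity $1$ and cost uniform on $[0,K^5]$.*
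- *Add $\sigma g$ to the supplies, where $\sqrt d\,K^c\le\sigma\le d/K^c$.*

*The result is solved exactly with $n+m$ processors in time $(\kappa\log n)^{O(1)}$, aa and on the average.*

**Proof:** Condition on the number of new edges between each pair of vertices. Let $G_0$ consist of the pairs with exactly one. Their orientations are independent fair coins. The expected size of the cut $S$ in $G_0$ is at least $2d\mu(S)/\kappa$, and the expected number of new edges at a vertex is at most $d/2$. By (B1), aa the conditions of Definition 2 hold. ∎

The parameter $d$ may exceed the actual degree. A network of bounded degree is thus covered by adding polylogarithmically many edges per vertex.

### 3.2 Random digraphs

Let $\mathcal G(n,p,X)$ be the random digraph in which each ordered pair is an edge with probability $p$ and capacities are drawn from $X$, as in [1].

**Corollary 2** *Let $0\le X\le\kappa$ and $\Pr(X\ge1)\ge1/\kappa$. Give $\mathcal G(n,p,X)$ independent uniform costs in $[0,1]$ and supplies $\bar b+\sigma g$. Suppose that $C=\max\{\sigma,\|\bar b\|_\infty\}>0$ satisfies*
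$$C\le np/K^c,\qquad\sigma\ge\sqrt C\,K^{2c}.$$
*Then, given $\kappa$, $p$ and $C$, a mincost flow is found with $n+m$ processors in time $(\kappa\log n)^{O(1)}$, aa and on the average. For $\bar b=0$ this covers all $K^{4c}\le\sigma\le np/K^c$.*

**Proof:** Put $d=CK^c$ and $y=4d/(\kappa np)\le1$. Keep the edges of cost at most $y$ and multiply their costs by $R/y$. As in Corollary 1, aa this is an acceptable network, now with an empty base.

By Lemma 2 its optimal potentials differ by at most $y/2$ in the original units. The discarded edges thus have positive reduced cost, and the flow is optimal in the whole digraph. The final test and the sequential fallback are applied to the whole digraph. ∎

## 4 Conclusion

On acceptable networks, cost scaling combined with the elimination of paths and pendant trees finds the exact mincost flow in polylog average time with linearly many processors. The reason is that the optimal basis has the geometry of a uniform spanning tree at every scale.

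The exponent of the logarithm is very large, and we have not tried to reduce it. The proof needs an expanding subgraph with random costs, capacities of limited range, and Gaussian supply noise that is large compared with a single capacity. In particular it does not cover the random assignment problem, or flows with only one source and one sink. Extending Lemma 3 to those cases is the natural next problem.

## A Notation

| symbol | meaning |
|---|---|
| $\ell,\ K,\ R,\ Q$ | $\lceil\log^2n\rceil,\ \kappa\ell,\ K^5,\ 8\kappa^2R$ |
| $L$ | the power of $K$ in Lemma 4 |
| $f^*,\pi^*,\rho^*,T$ | optimal flow, potentials, reduced costs and tree |
| $N_y$ | non-tree edges with $\lvert\rho^*\rvert\le y$ |
| $\varepsilon,\ h,\ \alpha$ | accuracy of a stage, $\varepsilon/L^7$, $\varepsilon/L^{100}$ |
| $\nu$ | $2^{-\ell}$, the tolerated imbalance |
| $\delta,\ \Delta$ | errors in the potentials and in the flow |

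## B Probability theory

If $Y$ is a sum of independent variables with values in $[0,a]$, the Chernoff bounds give
$$\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/(8a)},\qquad\Pr(Y\ge x)\le e^{-x/(6a)}\ \text{ for }x\ge2\,\mathbb EY. \tag{B1}$$

We use three facts on weighted uniform spanning trees; see [21, chapter 4].

- **Wilson's algorithm.** Fix a root. Take the vertices in any order, and from each add the loop erasure of a random walk stopped on the current tree. The result is the weighted uniform spanning tree.
- **Transfer currents** (Burton and Pemantle). The probability that the tree contains a given edge set is the corresponding principal minor of $\mathbf W^{1/2}\mathbf A^{\mathsf T}\mathbf L^+\mathbf A\mathbf W^{1/2}$. Here $\mathbf W$ is the diagonal matrix of weights and $\mathbf L$ is the Laplacian.
- **Monotonicity** (Feder and Mihail). Adding edges to a connected graph stochastically decreases the set of old edges in the tree.

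### B.1 Killed walks

We prove Lemma 4 from Lemma 3(1). Add loops so that every vertex has total weight $D=4dQ$. The walk matrix $\mathbf M=\mathbf I-\mathbf L/D$ is symmetric, with spectrum in $[0,1]$. Its conductance is at least $1/(4\kappa Q^2)$. By Cheeger's inequality its spectral gap is $\lambda\ge K^{-O(1)}$.

For $0<q\le1$, join every vertex to a new root by an edge of weight $qD$. Let $F_q$ be the spanning tree of this graph with the root deleted. In Wilson's algorithm the walk is now killed with probability $q/(1+q)$ per step. Its Green function
$$\mathbf\Gamma=\sum_{j\ge0}(1+q)^{-j}\mathbf M^j$$
is symmetric and has row sums at most $2/q$.

On vectors with sum zero we have $\mathbf L^+\preceq(1+q/\lambda)(\mathbf L+qD\mathbf I)^{-1}$. Transfer currents therefore give, for every edge set $E'$,
$$\Pr(E'\subseteq T)\le(1+q/\lambda)^{|E'|}\Pr(E'\subseteq F_q). \tag{B2}$$

### B.2 Upper bounds on balls

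Fix $v$, $r\le n$ and $U\subseteq V$. We show that aa
$$|U\cap T(v,r)|\le K^{O(1)}(1+|U|r^2/n).$$
Taking for $U$ the set $V$, or the neighbourhood of $u$, gives parts 1 and 2 of Lemma 4.

Let $q=\lambda/r$, and let $C$ be the component of $v$ in $F_q$. An $\ell$-tuple in $T(v,r)$ is joined to $v$ by a unique subtree with at most $\ell r$ edges. Summing (B2) over tuples and subtrees gives
$$\mathbb E|U\cap T(v,r)|^\ell\le e^\ell\,\mathbb E|U\cap C|^\ell .$$

Give each vertex $x$ the mass $\mathbf\Gamma(x,U)$. Let $Y$ be the total mass seen by a killed walk, counting repeated visits. For $j\ge j_0=\lceil(\log n)/\lambda\rceil$ the entries of $\mathbf M^j$ are at most $2/n$. So from any start $x$,
$$\mathbb EY=\mathbf\Gamma^2(x,U)\le y_0:=j_0^2+8|U|/(q^2n).$$
The Markov property gives $\mathbb EY^i\le i!\,y_0^i$, and hence $\mathbb Ee^{Y/(2y_0)}\le2$. Put $y=2\ell^2y_0$. Except with probability $2ne^{-\ell^2}\le n^{-\ell}$, every path to the root in $F_q$ has mass at most $y$.

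Run Wilson's algorithm from $v,u_1,\dots,u_\ell$. Suppose that $u_1,\dots,u_{j-1}$ have joined $C$, and that the $j$ root paths found so far have mass at most $y$ each. By symmetry of $\mathbf\Gamma$, the probabilities that $u_j$ joins $C$, summed over $u_j\in U$, total at most the mass of these paths. This is at most $jy$. Consequently
$$\mathbb E|U\cap C|^\ell\le\ell!\,y^\ell+1 .$$
By Markov's inequality, $|U\cap T(v,r)|\le e^2\ell y$ except with probability $2e^{-\ell}$. ∎

### B.3 Lower bounds on balls

Put $\beta=200\ell^2/\lambda$. We may assume $\beta\le r\le\sqrt n$, since smaller $r$ are covered by taking $L\ge\beta^2$. Let $q=\beta/r$.

Either $T(v,r)=V$, or $T$ contains a path $\gamma$ of $\lfloor r/2\rfloor$ edges starting at $v$. The expected number of such paths is at most $n$. So it suffices to prove the bound aa conditionally on $\gamma\subseteq T$, for each fixed $\gamma$.

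Under this condition, the rest of $T$ is the weighted uniform spanning tree of $G/\gamma$. By monotonicity it dominates the forest $F$ that Wilson's algorithm builds from walks that are stopped on $\gamma$ or killed. Aa all these walks visit at most $4\ell/q\le r/2$ positions. It is thus enough to show that aa the number $N$ of vertices attached to $\gamma$ in $F$ is at least $r^2/\beta^2$.

Let $\phi(x)$ be the probability that the killed walk from $x$ hits $\gamma$, and let $p$ be the average of $\phi$. The restriction of $\mathbf M$ to the complement of $\gamma$ has norm at most $1-\lambda|\gamma|/n$. Considering the first $\lfloor1/q\rfloor$ steps gives
$$p\ge e^{-1}\bigl(1-e^{-\lambda r/(2qn)}\bigr)\ge\frac{\lambda r}{12qn},\qquad\text{so}\qquad pnq^2\ge16\ell^2 .$$

Begin Wilson's algorithm with $k=\lfloor nq^2/64\rfloor$ independent killed walks from uniformly random vertices. Let $U_i$ be the set visited by the first $i$ of them, each run until it is killed.

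The sum of $\phi$ along one walk has mean at most $2p/q$, and aa it is at most $4\ell/q$. Applying (B1) to the truncated sums shows that aa
$$\sum_{x\in U_k}\phi(x)\le pnq/4 .$$
As long as this bound holds for $U_i$, walk $i+1$ hits $\gamma$ without first visiting $U_i$ with probability at least
$$p-\frac2{qn}\sum_{x\in U_i}\phi(x)\ge p/2 .$$
In that case its start is attached to $\gamma$. Since $kp/2\ge\ell$, aa one of the $k$ starts is attached to $\gamma$.

The law of $F$ does not depend on the order of the vertices, so $F$ is independent of the starts. Hence $\mathbb E(1-N/n)^k\le e^{-\Omega(\ell)}$. If $N\le n/(2k)$ then $(1-N/n)^k\ge1/2$. So aa $N>n/(2k)\ge r^2/\beta^2$, which proves part 3 of Lemma 4. ∎
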